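\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Asymptotic Normality of the Truncated Gamma Kernel Jump-Size Estimator:\\ A Change-of-Variable Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Funke and Hirukawa (2016) estimate the jump of a density at a known point by combining two truncated gamma kernels with a multiplicative bias correction. Their main theorem states that the estimator is asymptotically normal, with explicit bias and variance constants. This paper gives a short, self-contained proof. After one transformation of the data, which does not depend on the smoothing parameter, each truncated kernel is exactly a constant multiple of a half-normal kernel. Both constants then come from elementary Gaussian integrals, and normality comes from the central limit theorem for bounded summands. No approximation to a gamma or incomplete gamma function is needed. The proof also replaces global H\"older continuity of the second derivative of the density by one-sided Taylor expansions at the jump point.

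\medskip
\textbf{Keywords:} density discontinuity; gamma kernel; half-normal kernel; Laplace's method; multiplicative bias correction.

\textbf{JEL Classification Codes:} C12; C13; C14.

\textbf{MSC 2020 Codes:} 62G07; 62G20.
\end{abstract}

\section{Introduction}

This paper aims to simplify the limit theory of the jump-size estimator of Funke and Hirukawa (2016) (``FH''). A jump in the density of the running variable is evidence of manipulation in a regression discontinuity design. Tests for such a jump have been proposed by McCrary (2008), Otsu, Xu and Matsushita (2013), Cattaneo, Jansson and Ma (2020), Bugni and Canay (2021), and Firmin (2026), among others. The procedure of FH is designed for positive data. It cuts the gamma kernel of Chen (2000) at the suspected jump point, estimates the two one-sided limits of the density, and removes their leading biases by the multiplicative bias correction (``MBC'') of Terrell and Scott (1980). Inference rests on Theorem 1 of FH, which gives the limiting distribution of the difference between the two corrected estimates.\footnote{All numbering and comparisons refer to the arXiv version of FH.}

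The only proof of that theorem known to us is the original one. It expresses the first three moments of a truncated kernel through incomplete gamma functions and approximates each moment separately. For this it uses recursive formulae, Stirling's formula, and an expansion of the incomplete gamma ratio taken from Pagurova (1965) and Temme (1979). The effect of the MBC, which involves the covariance between estimators with different smoothing parameters, is then obtained by analogy with Hirukawa and Sakudo (2014).

We change the variable before taking any expectation. The transformation is classical. It is the substitution of Laplace's method that makes the exponent exactly quadratic (Olver, 1974, Chapter 3), and up to scale it is the variable in which Temme (1979) writes his expansions. Links between asymmetric and Gaussian kernels are also known. The closest work is Hoffmann and Jones (2015), who recover the bias and variance of the untruncated gamma kernel estimator from a normal approximation to the kernel. They also recall that log-normal smoothing is Gaussian smoothing of logged data, an instance of the transformation method of Wand, Marron and Ruppert (1991). What we add is the observation that Laplace's substitution, applied to the observations, turns the estimator of FH into a smooth function of ordinary kernel estimators with no approximation error.

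This observation has three benefits. First, special functions drop out. One elementary integral lemma handles the normalizing constants, the means and the variances, on both sides of the jump. Second, the MBC needs no separate moment theory. Its linearization is a single kernel average with a fixed bounded kernel, so the asymptotic variance is one Gaussian integral and third moments are not needed. Third, smoothness of the density is used only at the jump point.

Section 2 defines the estimator and states the exact representation, the expansion of the mean and the limit theorem. Section 3 concludes. The Appendix contains complete proofs, which use no result of FH.

As for notation, $\mathbb{R}_{+}:=[0,\infty)$ and $\mathbb{R}_{-}:=(-\infty,0)$; $\mathbf{1}\{\cdot\}$ is the indicator function; and integrals without limits are over $\mathbb{R}$. A formula containing $\pm$ holds with all upper signs and with all lower signs, and $x\rightarrow c\pm$ means $x\downarrow c$ or $x\uparrow c$ accordingly.

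\section{Limit Theory for the Jump-Size Estimator}

\subsection{Setup}

Fix $c>0$, and let $f_{-}$ and $f_{+}$ be the left and right limits at $c$ of a probability density function (``pdf'') $f$. The target is the jump $J(c):=f_{+}-f_{-}$. Put $I_{-}:=(0,c)$ and $I_{+}:=[c,\infty)$. For a smoothing parameter $b>0$, the truncated gamma kernels at $c$ and the associated estimators of $f_{\pm}$ are
\[
K_{b}^{\pm}(u):=\frac{u^{c/b}e^{-u/b}\,\mathbf{1}\{u\in I_{\pm}\}}{\int_{I_{\pm}}v^{c/b}e^{-v/b}\,dv}
\quad\text{and}\quad
\hat{f}_{\pm,b}:=\frac{1}{n}\sum_{i=1}^{n}K_{b}^{\pm}(X_{i}).
\]
These are $K_{G(c,b;c)}^{\pm}(u)$ and $\hat{f}_{\pm,b}(c)$ in the notation of FH. Given a constant $\delta\in(0,1)$, their MBC estimators and jump-size estimator are
\[
\tilde{f}_{\pm}:=\bigl(\hat{f}_{\pm,b}\bigr)^{1/(1-\delta^{1/2})}\bigl(\hat{f}_{\pm,b/\delta}\bigr)^{-\delta^{1/2}/(1-\delta^{1/2})}
\quad\text{and}\quad
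\tilde{J}(c):=\tilde{f}_{+}-\tilde{f}_{-}.
\]
We set $\tilde{f}_{\pm}:=0$ if no observation falls in $I_{\pm}$. Our conditions are the following.

\begin{description}
\item[Assumption 1.] $X_{1},\ldots,X_{n}$ are independent with a common pdf $f$ on $\mathbb{R}_{+}$.

\item[Assumption 2.] There are real numbers $f_{\pm}>0$, $f_{\pm}^{(1)}$ and $f_{\pm}^{(2)}$ such that, as $x\rightarrow c\pm$,
\[
f(x)=f_{\pm}+f_{\pm}^{(1)}(x-c)+\tfrac{1}{2}f_{\pm}^{(2)}(x-c)^{2}+o\{(x-c)^{2}\}.
\]

\item[Assumption 3.] $b=b_{n}\rightarrow0$ and $nb^{1/2}\rightarrow\infty$ as $n\rightarrow\infty$.
\end{description}

Each condition follows from its counterpart in FH. They assume that the second derivative of $f$ is H\"older continuous on each side of $c$. By Taylor's theorem this gives Assumption 2, with $f_{\pm}^{(j)}$ equal to the one-sided limits of the $j$th derivative. They also assume $nb\rightarrow\infty$, while remarking that Assumption 3 is enough for their Theorem 1.

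The local form of Assumption 2 has some practical value. The gamma and Weibull densities in the simulations of FH have second derivatives of exact orders $x^{-1/4}$ and $x^{-5/4}$ at the origin. They violate the H\"older condition on $[0,c)$ but satisfy Assumption 2.

\subsection{An Exact Gaussian Form of Two Truncated Kernels}

Define the transformation and the bandwidth
\[
\tau(u):=\operatorname{sgn}(u-c)\sqrt{2c\{u-c-c\ln(u/c)\}}\quad(u>0),
\qquad h:=\sqrt{cb},
\]
and let $k_{\pm}(z):=\sqrt{2/\pi}\,e^{-z^{2}/2}\,\mathbf{1}\{z\in\mathbb{R}_{\pm}\}$ be the two half-normal pdfs.

\paragraph{\emph{Proposition 1.}}
\textit{The map $\tau$ is an increasing bijection from $(0,\infty)$ onto $\mathbb{R}$. Its inverse $\psi$ is smooth, with $\psi(0)=c$, $\psi'(0)=1$ and $\psi''(0)=2/(3c)$. For all $b,u>0$,}
\begin{equation}
K_{b}^{\pm}(u)=\frac{k_{\pm}\{\tau(u)/h\}}{hD_{\pm}(h)},
\quad\text{\textit{where}}\quad
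D_{\pm}(h):=\int k_{\pm}(z)\psi'(hz)\,dz<\infty.\label{exact}
\end{equation}

Apart from the non-random factor $1/D_{\pm}(h)$, then, $\hat{f}_{\pm,b}$ is an ordinary one-sided kernel estimator at the origin, computed from $Y_{i}:=\tau(X_{i})$. The $Y_{i}$ have the pdf
\[
g(y):=f\{\psi(y)\}\psi'(y),
\]
and $g(y)\rightarrow f_{\pm}$ as $y\rightarrow0\pm$. Because $\tau$ does not involve $b$, the two estimators in the MBC use the same $Y_{i}$, with bandwidths $h$ and $h/\delta^{1/2}$. Integrating a Taylor expansion against $k_{\pm}$ gives their means.\footnote{Proposition 1 of FH prints $\mp$ in the leading bias term. The calculation in their Appendix agrees with the sign given here. Only the square of this term enters Theorem 1.}

\paragraph{\emph{Proposition 2.}}
\textit{If Assumptions 1--2 hold, then as $h\rightarrow0$,}
\[
m_{\pm}(h):=E\bigl(\hat{f}_{\pm,b}\bigr)=f_{\pm}+\alpha_{\pm}h+\beta_{\pm}h^{2}+o(h^{2}),
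\]
\textit{where}
\[
\alpha_{\pm}:=\pm\sqrt{\frac{2}{\pi}}\,f_{\pm}^{(1)}
\quad\text{\textit{and}}\quad
\beta_{\pm}:=\left(1-\frac{4}{3\pi}\right)\frac{f_{\pm}^{(1)}}{c}+\frac{f_{\pm}^{(2)}}{2}.
\]

\subsection{Bias Correction and Asymptotic Normality}

On the logarithmic scale, the MBC extrapolates linearly from the bandwidths $h$ and $h/\delta^{1/2}$ to bandwidth zero. The term of order $h$ therefore cancels, and we arrive at Theorem 1 of FH under the present, weaker assumptions.

\paragraph{\emph{Theorem 1.}}
\textit{If Assumptions 1--3 hold, then as $n\rightarrow\infty$,}
\begin{equation}
\sqrt{nb^{1/2}}\left\{\tilde{J}(c)-J(c)-B(c)b+o(b)\right\}\overset{d}{\rightarrow}N(0,V(c)),\label{main}
\end{equation}
\textit{where the $o(b)$ term is non-random, $B(c):=B_{+}-B_{-}$,}
\begin{gather*}
B_{\pm}:=\frac{1}{\delta^{1/2}}\left\{\frac{c}{\pi}\frac{\bigl(f_{\pm}^{(1)}\bigr)^{2}}{f_{\pm}}-\left(1-\frac{4}{3\pi}\right)f_{\pm}^{(1)}-\frac{c}{2}f_{\pm}^{(2)}\right\},\\
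V(c):=\lambda(\delta)\frac{f_{+}+f_{-}}{\sqrt{\pi}\,c^{1/2}},
\quad\text{\textit{and}}\quad
\lambda(\delta):=\frac{(1+\delta^{3/2})(1+\delta)^{1/2}-2\sqrt{2}\,\delta}{(1+\delta)^{1/2}(1-\delta^{1/2})^{2}}.
\end{gather*}
\textit{If also $nb^{5/2}\rightarrow0$, then $\sqrt{nb^{1/2}}\{\tilde{J}(c)-J(c)\}\overset{d}{\rightarrow}N(0,V(c))$.}

\medskip
The proof explains the form of $\lambda(\delta)$. To first order, $\tilde{f}_{\pm}$ fluctuates like the kernel estimator that smooths the $Y_{i}$ with
\begin{equation}
L_{\pm}(z):=\frac{k_{\pm}(z)-\delta k_{\pm}(\delta^{1/2}z)}{1-\delta^{1/2}},\label{L}
\end{equation}
and $\lambda(\delta)=\sqrt{\pi}\int L_{\pm}^{2}(z)\,dz$. The function $L_{\pm}$ is a generalized jackknife boundary kernel of the kind studied by Jones (1993). The proof also shows that $\tilde{f}_{\pm}\overset{p}{\rightarrow}f_{\pm}$. Substituting $\tilde{f}_{\pm}$ into $V(c)$ thus gives a consistent variance estimator, as the test of continuity requires.

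\section{Conclusion}

This paper has derived the limiting distribution of the jump-size estimator of FH from an exact identity between truncated gamma kernels and half-normal kernels. Once the identity is in hand, the gamma kernel affects the limit only through the bandwidth $h=\sqrt{cb}$ and the curvature $\psi''(0)=2/(3c)$. The transformation is tied to a fixed interior point. We have not addressed the separate results of FH on estimating the entire density, which include design points that approach the origin.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}

\section{Appendix}

\subsection{List of Standard Facts}

Besides calculus and Slutsky's lemma, the proofs rely on two facts.

\begin{description}
\item[\textit{Gaussian integrals.}] The pdf $k_{\pm}$ has mean $\mu_{\pm}:=\pm\sqrt{2/\pi}$ and second moment $1$. Moreover,
\begin{equation}
\int k_{\pm}(sz)k_{\pm}(tz)\,dz=\sqrt{\frac{2}{\pi(s^{2}+t^{2})}}\quad\text{for }s,t>0.\label{gauss}
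\end{equation}

\item[\textit{Central limit theorem for bounded summands.}] For each $n$, let $\xi_{n1},\ldots,\xi_{nn}$ be independent with mean zero. If $|\xi_{ni}|\leq\epsilon_{n}$ for constants $\epsilon_{n}\rightarrow0$ and $Var(\sum_{i}\xi_{ni})\rightarrow\sigma^{2}\in(0,\infty)$, then $\sum_{i}\xi_{ni}\overset{d}{\rightarrow}N(0,\sigma^{2})$. This is a special case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2).
\end{description}

\subsection{Proof of Proposition 1}

Near $u=c$, the power series of the logarithm gives
\[
\tau(u)=(u-c)\left\{1-\frac{2(u-c)}{3c}+\cdots\right\}^{1/2}.
\]
Hence $\tau$ is smooth there, with $\tau(c)=0$, $\tau'(c)=1$ and $\tau''(c)=-2/(3c)$. For $u\neq c$, the radicand defining $\tau$ is positive, so $\tau$ is smooth, and $\tau(u)\tau'(u)=c(u-c)/u$ shows that $\tau'(u)>0$. Also $\tau(u)\rightarrow-\infty$ as $u\downarrow0$ and $\tau(u)\rightarrow\infty$ as $u\rightarrow\infty$. The claims on $\psi$ follow from the inverse function theorem.

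By the definitions of $\tau$ and $h$,
\[
u^{c/b}e^{-u/b}=(c/e)^{c/b}\exp\left\{-\frac{\tau^{2}(u)}{2h^{2}}\right\}.
\]
Since $\tau$ maps $I_{\pm}$ onto $\mathbb{R}_{\pm}$, the function $k_{\pm}\{\tau(u)/h\}$ is a constant multiple of the pdf $K_{b}^{\pm}(u)$. The constant is the integral of this function over $u>0$, which equals $hD_{\pm}(h)$ by the substitution $u=\psi(hz)$. \ $\blacksquare$

\subsection{Proof of Proposition 2}

We use a version of Watson's lemma (Olver, 1974, Chapter 3) and include its proof. Call a measurable function $\ell$ \emph{Gaussian-tailed} if $|\ell(z)|\leq Ce^{-az^{2}}$ for all $z$ and some constants $a,C>0$.

\paragraph{\emph{Lemma A1.}}
\textit{Let $\ell$ be Gaussian-tailed. Suppose that $\int|q(y)|e^{-y^{2}}dy<\infty$ and that, for a given sign, $q(y)=\sum_{j=0}^{p}q_{j}y^{j}+o(|y|^{p})$ as $y\rightarrow0\pm$. Then, as $h\downarrow0$,}
\[
\int_{\mathbb{R}_{\pm}}\ell(z)q(hz)\,dz=\sum_{j=0}^{p}q_{j}h^{j}\int_{\mathbb{R}_{\pm}}z^{j}\ell(z)\,dz+o(h^{p}).
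\]

\subsubsection{Proof of Lemma A1}

After subtracting the polynomial from $q$, we may assume that every $q_{j}$ is zero. Given $\epsilon>0$, choose $\eta>0$ so that $|q(y)|\leq\epsilon|y|^{p}$ for $0<\pm y\leq\eta$. The region $|hz|\leq\eta$ contributes at most $\epsilon h^{p}\int|z^{p}\ell(z)|\,dz$ in absolute value. Once $h^{2}\leq a/2$, the rest contributes at most
\[
\frac{C}{h}\int_{|y|>\eta}e^{-ay^{2}/h^{2}}|q(y)|\,dy
\leq\frac{C}{h}e^{-a\eta^{2}/(2h^{2})}\int|q(y)|e^{-y^{2}}dy=o(h^{p}).\ \blacksquare
\]

\subsubsection{Proof of Proposition 2}

By (\ref{exact}) and the substitution $u=\psi(hz)$,
\[
m_{\pm}(h)-f_{\pm}=\int_{I_{\pm}}K_{b}^{\pm}(u)\{f(u)-f_{\pm}\}\,du=\frac{1}{D_{\pm}(h)}\int k_{\pm}(z)q(hz)\,dz,
\]
where $q:=(f\circ\psi-f_{\pm})\psi'=g-f_{\pm}\psi'$. The integrability condition of Lemma A1 holds for $g$, which is a pdf, and for $\psi'$, because $D_{\pm}(2^{-1/2})<\infty$. Hence it holds for $q$. Proposition 1 gives
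\[
\psi(y)-c=y+\frac{y^{2}}{3c}+o(y^{2})\quad\text{and}\quad\psi'(y)=1+\frac{2y}{3c}+o(|y|).
\]
By Assumption 2, therefore,
\[
q(y)=f_{\pm}^{(1)}y+\left(\frac{f_{\pm}^{(1)}}{c}+\frac{f_{\pm}^{(2)}}{2}\right)y^{2}+o(y^{2})\quad\text{as }y\rightarrow0\pm.
\]
Applying Lemma A1 with $\ell=k_{\pm}$ to $q$ and to $\psi'$, we obtain
\[
m_{\pm}(h)-f_{\pm}=\frac{\mu_{\pm}f_{\pm}^{(1)}h+\bigl(f_{\pm}^{(1)}/c+f_{\pm}^{(2)}/2\bigr)h^{2}+o(h^{2})}{1+2\mu_{\pm}h/(3c)+o(h)}.
\]
Since $2\mu_{\pm}^{2}/3=4/(3\pi)$, the ratio equals $\alpha_{\pm}h+\beta_{\pm}h^{2}+o(h^{2})$. For later use, note that its denominator $D_{\pm}(h)$ tends to $1$. \ $\blacksquare$

\subsection{Proof of Theorem 1}

The random part is handled by the classical argument of Parzen (1962), in the following form.

\paragraph{\emph{Lemma A2.}}
\textit{Let Assumptions 1--3 hold, and let $\ell$ be Gaussian-tailed with $\int\ell^{2}(z)\,dz>0$. Then}
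\[
S_{n}(\ell):=\frac{1}{\sqrt{nh}}\sum_{i=1}^{n}\left\{\ell(Y_{i}/h)-E\ell(Y_{i}/h)\right\}\overset{d}{\rightarrow}N(0,\sigma_{\ell}^{2}),
\]
\textit{where $\sigma_{\ell}^{2}:=f_{+}\int_{\mathbb{R}_{+}}\ell^{2}(z)\,dz+f_{-}\int_{\mathbb{R}_{-}}\ell^{2}(z)\,dz$.}

\subsubsection{Proof of Lemma A2}

Lemma A1 with $q=g$ and $p=0$, applied to $\ell^{2}$ and $\ell$ on each half-line, yields
\[
Var\{S_{n}(\ell)\}=\int\ell^{2}(z)g(hz)\,dz-h\left\{\int\ell(z)g(hz)\,dz\right\}^{2}\rightarrow\sigma_{\ell}^{2}.
\]
Each term of $S_{n}(\ell)$ is bounded by $2\sup|\ell|/\sqrt{nh}$, and $nh=c^{1/2}nb^{1/2}\rightarrow\infty$. The central limit theorem for bounded summands now applies. \ $\blacksquare$

\subsubsection{Proof of Theorem 1}

Write $r:=\delta^{1/2}$ and $H(s,t):=s^{1/(1-r)}t^{-r/(1-r)}$, so that $\tilde{f}_{\pm}=H(\hat{f}_{\pm,b},\hat{f}_{\pm,b/\delta})$. Replacing $b$ by $b/\delta$ replaces $h$ by $h/r$. We center $\tilde{f}_{\pm}$ at the non-random value $\bar{f}_{\pm}:=H\{m_{\pm}(h),m_{\pm}(h/r)\}$.

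\paragraph{Bias.}
By Proposition 2,
\[
\ln m_{\pm}(h)=\ln f_{\pm}+\frac{\alpha_{\pm}}{f_{\pm}}h+\theta_{\pm}h^{2}+o(h^{2}),
\quad\text{where }\theta_{\pm}:=\frac{\beta_{\pm}}{f_{\pm}}-\frac{\alpha_{\pm}^{2}}{2f_{\pm}^{2}}.
\]
It follows that
\[
\ln\bar{f}_{\pm}=\frac{\ln m_{\pm}(h)-r\ln m_{\pm}(h/r)}{1-r}=\ln f_{\pm}-\frac{\theta_{\pm}}{r}h^{2}+o(h^{2}).
\]
Exponentiating and using $h^{2}=cb$, we get
\begin{equation}
\bar{f}_{\pm}=f_{\pm}+\frac{c}{r}\left(\frac{\alpha_{\pm}^{2}}{2f_{\pm}}-\beta_{\pm}\right)b+o(b)=f_{\pm}+B_{\pm}b+o(b).\label{center}
\end{equation}

\paragraph{Normality.}
The representation (\ref{exact}) gives the identities
\begin{align*}
\sqrt{nh}\bigl\{\hat{f}_{\pm,b}-m_{\pm}(h)\bigr\}&=S_{n}(k_{\pm})/D_{\pm}(h),\\
\sqrt{nh}\bigl\{\hat{f}_{\pm,b/\delta}-m_{\pm}(h/r)\bigr\}&=rS_{n}\{k_{\pm}(r\,\cdot)\}/D_{\pm}(h/r).
\end{align*}
The numerators on the right are $O_{p}(1)$ by Lemma A2, and the denominators tend to $1$. In particular, both estimators converge in probability to $f_{\pm}>0$, the limit of their means. The function $H$ is continuously differentiable near $(f_{\pm},f_{\pm})$, and its gradient at that point is $(1,-r)/(1-r)$. The mean value theorem and the linearity of $S_{n}$ then give
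\[
\sqrt{nh}\bigl(\tilde{f}_{\pm}-\bar{f}_{\pm}\bigr)=\frac{S_{n}(k_{\pm})-r^{2}S_{n}\{k_{\pm}(r\,\cdot)\}}{1-r}+o_{p}(1)=S_{n}(L_{\pm})+o_{p}(1),
\]
with $L_{\pm}$ as in (\ref{L}). The function $L_{\pm}$ is Gaussian-tailed and vanishes outside $\mathbb{R}_{\pm}$. By (\ref{gauss}),
\[
\int L_{\pm}^{2}(z)\,dz=\frac{1}{\sqrt{\pi}(1-r)^{2}}\left(1-\frac{2\sqrt{2}\,r^{2}}{\sqrt{1+r^{2}}}+r^{3}\right)=\frac{\lambda(\delta)}{\sqrt{\pi}}.
\]
Since $nb^{1/2}=c^{-1/2}nh$, Lemma A2 with $\ell=L_{+}-L_{-}$ yields
\[
\sqrt{nb^{1/2}}\bigl\{\tilde{J}(c)-(\bar{f}_{+}-\bar{f}_{-})\bigr\}=c^{-1/4}S_{n}(L_{+}-L_{-})+o_{p}(1)\overset{d}{\rightarrow}N(0,V(c)).
\]
By (\ref{center}), $\bar{f}_{+}-\bar{f}_{-}=J(c)+B(c)b+o(b)$, which proves (\ref{main}). The last assertion follows because $\sqrt{nb^{1/2}}\,b=(nb^{5/2})^{1/2}$. \ $\blacksquare$

\end{document}
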